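\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\signdim}{sign.dim}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Signaling dimension of symmetric bodies]{On the signaling dimension of centrally symmetric bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signaling dimension of a state space counts the classical symbols needed, with shared randomness, to reproduce its input-output statistics. It is $2$ for balls and hypercubes, whereas Bencze and Frenkel showed that it is unbounded for cross-polytopes.

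We show that a polytope has signaling dimension $2$ exactly when it is a zonotope, but that general bodies of signaling dimension $2$ can be polynomially far from every zonoid. There is an absolute constant $\eta>0$ such that, for $|p-2|\le\eta$, the unit balls of the $\ell_p$ and Schatten $p$-norms have signaling dimension $2$ in every dimension. At the other extreme, the largest signaling dimension of a centrally symmetric body in $\R^d$ is exactly $\lfloor(d+3)/2\rfloor$.
\end{abstract}

\maketitle

\section{Preliminaries}

Our terminology is that of \cite{BF}; see also \cite{A,F,FW}. Throughout, $K$ is a convex body of affine dimension $d\ge1$.

\begin{Def}
A \emph{measurement} on $K$ is a finite family of affine functions $e_i$, nonnegative on $K$, with $\sum e_i=1$. Together with points $v_1,\dots,v_l\in K$, it gives a \emph{transition matrix} $(e_i(v_j))$.
\end{Def}

\begin{Def}\cite{A}
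The \emph{signaling dimension} $\signdim K$ is the least $r$ such that each transition matrix of $K$ is a convex combination of column-stochastic matrices having at most $r$ nonzero rows.
\end{Def}

\begin{Rem}\label{basic}
The signaling dimension is at least $2$, and it does not increase under affine maps. To compute it, one only needs measurements with at most $d+1$ members, each of which vanishes somewhere on $K$ \cite[Remark 1.7]{BF}. If $K$ has no center of symmetry, then $\signdim K\ge3$ \cite[Lemma 1]{KD}.
\end{Rem}

When $K=-K$, we regard $K$ as the unit ball of the dual of a real normed space $E$. The norm $\|\cdot\|$ of $E$ is thus the support function of $K$. The unit ball of $\ell_p^d$ is denoted by $B_p^d$; for this body, $E=\ell_q^d$ with $1/p+1/q=1$.

\begin{Def}
A \emph{zonotope} is an affine image of a hypercube. A body $K=-K$ is a \emph{zonoid} if $\|x\|=\int|\ip x\xi|\,dm(\xi)$ for some positive measure $m$ on $E^*$.
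\end{Def}

\begin{Rem}\label{wits}
Zonoids are the limits of zonotopes, and they include $B_p^d$ for $p\ge2$ \cite{Bo}. Their support functions satisfy \emph{Hlawka's inequality}
\begin{equation}\label{hlawka}
\|a+b\|+\|b+c\|+\|c+a\|\le\|a\|+\|b\|+\|c\|+\|a+b+c\|.
\end{equation}
Witsenhausen \cite{W2} proved that a polytope whose support function satisfies \eqref{hlawka} is a zonotope.
\end{Rem}

Suppose that $E$ is smooth and strictly convex. Write $x^*$ for the gradient of $\frac12\|\cdot\|^2$ at $x$. The map $x\mapsto x^*$ is a norm-preserving bijection onto $E^*$. The associated \emph{Bregman divergence} is
\[
D(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\ip x{y^*}.
\]
It is positive for $x\ne y$. For unit vectors $x,y$ and $s,t\ge0$, we have $D(x,y)=1-\ip x{y^*}$ and $D(sx,ty)=\frac12(s-t)^2+stD(x,y)$.

\begin{Def}
A smooth, strictly convex space $E$ is \emph{$\eps$-reversible} if $D(x,y)\le(1+\eps)D(y,x)$ for all unit vectors $x,y$, and hence for all vectors.
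\end{Def}

Euclidean spaces are $0$-reversible. Further examples come from a reduction to scalars, which is also used in the work on Hlawka's inequality presented in \cite{L}.

\begin{Pro}\label{schatten}
Given $\eps>0$, there is a neighborhood of $2$ such that, for all $q$ in it and all $n$, the space $\ell_q^n$ and the space of real or complex $n\times n$ matrices with the Schatten $q$-norm are $\eps$-reversible.
\end{Pro}

\begin{proof}
The property passes to subspaces. Using the isometry $x\mapsto2^{-1/q}\left(\begin{smallmatrix}0&x\\x^\dagger&0\end{smallmatrix}\right)$, we may therefore restrict to Hermitian matrices. For unit vectors with spectral decompositions $x=\sum sP_s$ and $y=\sum tQ_t$, we have $D(x,y)=\sum\tr(P_sQ_t)\,b(s,t)$, where $\tr(P_sQ_t)\ge0$ and
\begin{align*}
b(s,t)&=|s|^q/q+|t|^q/p-s\sgn(t)|t|^{q-1}\\
&=(q-1)(s-t)^2\int_0^1(1-u)\,|t+u(s-t)|^{q-2}\,du.
\end{align*}
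To compare $b(s,t)$ with $b(t,s)$, normalize $\max(|s|,|t|)=1$. Then $|t+u(s-t)|$ is at most $1$, and for any $h>0$ it is at most $h$ on a set of length at most $4h$. So the integral tends to $1/2$ as $q\to2$, uniformly in $s$ and $t$.
\end{proof}

The notation $a\lesssim b$ means $a\le Cb$, with an absolute constant $C$ unless stated otherwise, and $a\asymp b$ means $a\lesssim b\lesssim a$. We put $\theta=4/9$.

\begin{Lem}\label{geom}
Let $E$ be $\frac14$-reversible.

(a) $D(x,z)\lesssim D(x,y)+D(y,z)$.

(b) If all divergences among $x,x',y,y'$ are at most $R$, then
\[
|\ip{x-x'}{y^*-y'^*}|\lesssim D(x,x')^\theta D(y,y')^\theta R^{1-2\theta}.
\]

(c) $|D(x,y')-D(x,y)|\lesssim D(x,y)^{1-\theta}D(y,y')^\theta+D(y,y')$.
\end{Lem}

\begin{proof}
The function $h(t)=D(y+tu,y)$ satisfies
\[
th'(t)=D(y+tu,y)+D(y,y+tu)\le h(t)/\theta.
\]
Hence $h(t)\le t^{1/\theta}h(1)$ for $t\ge1$. The same argument applies to $h(t)=D(y,y_t)$, where $y_t^*=y^*+t\xi$.

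(a) Let $m=(x+z)/2$. Then $D(x,z)\le2^{1/\theta}D(m,z)$, while
\[
D(x,y)+D(z,y)=D(x,m)+D(z,m)+2D(m,y)\ge D(z,m).
\]

(b) We may assume $x\ne x'$ and $y\ne y'$. We have
\begin{equation}\label{four}
\ip{x-x'}{y^*-y'^*}=D(x,y')+D(x',y)-D(x,y)-D(x',y').
\end{equation}
Keeping $x'$ and $y'$ fixed, stretch $x-x'$ by the factor $(R/D(x,x'))^\theta$ and $y^*-y'^*$ by the factor $(R/D(y',y))^\theta$. By the growth bound and (a), all divergences remain $\lesssim R$. Now apply \eqref{four} to the new points.

(c) Use \eqref{four} and (b) with $x'=y$ and $R\asymp D(x,y)+D(y,y')$.
\end{proof}

\section{Bounding the signaling dimension of symmetric bodies}

Frenkel \cite[Theorem 1.5]{F} proved $\signdim B_p^d\le q$ when the conjugate exponent $q$ is an even integer; in particular, balls have signaling dimension $2$. So do hypercubes and symmetric planar bodies \cite{KD,BF}. Kai and Dall'Arno \cite{KD} asked for a description of the bodies with this property. Among the eight solids they computed, they found it for the cube, the rhombic dodecahedron and the truncated octahedron. For symmetric bodies of dimension $d\ge2$, the general upper bound in \cite{F,KD} is $d$.

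For the cross-polytope $B_1^d$, Bencze and Frenkel \cite{BF} obtained the lower bound $\lceil\log_2(d+2)\rceil$ and the upper bounds $\lfloor(d+3)/2\rfloor$ and $\log_2d+O(1)$; the values for $d=6,7$ are reported in \cite{S}. We examine how far their results extend to other bodies. The bound $\lfloor(d+3)/2\rfloor$ holds for all symmetric bodies and cannot be improved in that generality. Their upper bound for hypercubes holds for no polytopes other than zonotopes. Our main result is that it nevertheless holds for $B_p^d$ with $p$ slightly below $2$, in all dimensions.

Let $K=-K$. By Remark~\ref{basic}, we may restrict to measurements of the form $e_i(v)=\mu_i(1-\ip{z_i}v)$, $i\in I$, where
\begin{equation}\label{meas}
\mu_i>0,\qquad\|z_i\|=1,\qquad\sum\mu_i=1,\qquad\sum\mu_iz_i=0.
\end{equation}
For $S\subseteq I$, put
\[
\mu(S)=\sum_{i\in S}\mu_i,\qquad z(S)=\sum_{i\in S}\mu_iz_i,\qquad\Delta(S)=\mu(S)-\|z(S)\|.
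\]
Thus $\Delta(S)$ is the least probability, over all states, of an outcome in $S$. The next statement is the supply--demand argument of \cite{FW,F,BF}.

\begin{Pro}\label{model}
For $K=-K$, the following are equivalent.

(a) $\signdim K\le r$.

(b) For every system \eqref{meas}, there is a random set $X\subseteq I$ with $|X|\le r$ and $\Prob(X\subseteq S)\le\Delta(S)$ for all $S\subseteq I$.

(c) The same holds for every system with $|I|\le d+1$.
\end{Pro}

\begin{proof}
Assume (a). Take a list of states containing one that attains $\Delta(S)$ for each $S$. Decompose the transition matrix, and let $X$ be the set of nonzero rows of a random term. This gives (b), and hence (c).

Assume (c). For every state $v$, we have $\Prob(X\subseteq S)\le\sum_{i\in S}e_i(v)$. By the Supply--Demand Theorem \cite[Corollary 2.1.5]{LP}, one can select a random element of $X$ whose law is $(e_i(v))_i$. The conditional laws given $X$ form the columns of the matrices required for (a).
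\end{proof}

\subsection{Lower bounds}

\begin{Pro}\label{hyper}
For each $d\ge1$, some centrally symmetric polytope of dimension $d$ has signaling dimension at least $\lfloor(d+3)/2\rfloor$.
\end{Pro}

\begin{proof}
For $d=2m-1$, take $\{v\in[0,1/m]^{2m}:\sum v_i=1\}$, with the coordinates as the measurement and the vertices as the states. Any $m$ rows of the transition matrix vanish in a common column. Hence no term of a convex decomposition is supported on $m$ rows, and the signaling dimension is at least $m+1$. (This also follows from \cite[Theorem 3.1]{F}.) For $d=2m$, take a prism over this polytope.
\end{proof}

\begin{Th}\label{polytope}
If $K=-K$ and $\signdim K=2$, then $E$ satisfies \eqref{hlawka}. A polytope has signaling dimension $2$ if and only if it is a zonotope.
\end{Th}

\begin{proof}
By continuity and scaling, we may assume that $a,b,c,-a-b-c$ are the vectors $\mu_iz_i$ of a system \eqref{meas}. Take $X$ from Proposition~\ref{model}. Then $\Prob(i\in X)\ge1-\Delta(I\setminus\{i\})=2\mu_i$. These four bounds sum to $2$, so all are equalities. Consequently,
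\[
\Delta(\{1,2,3\})=\Prob(X\subseteq\{1,2,3\})\le\Delta(\{1,2\})+\Delta(\{2,3\})+\Delta(\{1,3\}),
\]
which is \eqref{hlawka}. Remarks \ref{basic} and \ref{wits} now give ``only if''. Conversely, a zonotope inherits the value $2$ from a hypercube.
\end{proof}

\begin{Rem}\label{log3}
Witsenhausen \cite{W1} found that \eqref{hlawka} fails in $\ell_q^3$ when $p<\log_23$: take the three permutations of $(-1,1,1)$. Thus $\signdim B_p^d\ge3$ for such $p$ and $d\ge3$. The resulting measurement is the simplex code of length $3$ used in \cite{BF}.
\end{Rem}

\subsection{Upper bounds}
We begin with two elementary results. The first extends \cite[Theorem 2.3]{BF}.

\begin{Th}\label{half}
The maximum of $\signdim K$ over all centrally symmetric bodies of dimension $d$ is $\lfloor(d+3)/2\rfloor$.
\end{Th}

\begin{proof}
In view of Proposition~\ref{hyper}, only the upper bound is needed. Given \eqref{meas} with $|I|\le d+1$, cut a circle of length $1$ into arcs of lengths $\mu_i$, and draw a uniformly random diameter. At most two arcs meet both open semicircles, so one semicircle meets at most $(d+3)/2$ arcs. Let $X$ consist of their indices.

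Let $S\ne I$. If $X\subseteq S$, then the arcs indexed by $S^c$ lie in one semicircle. If this has positive probability, the shortest arc containing them has length $t<1/2$, and both ends of the diameter must avoid it. Therefore
\[
\Prob(X\subseteq S)\le1-2t\le\mu(S)-\mu(S^c)\le\Delta(S),
\]
since $\|z(S)\|=\|z(S^c)\|\le\mu(S^c)$.
\end{proof}

For a matrix $w$ indexed by $I\times I$, write $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$.

\begin{Pro}\label{zonoid}
Every zonoid has signaling dimension $2$.
\end{Pro}

\begin{proof}
Put $a_i^\pm(\xi)=\mu_i\max(\pm\ip{z_i}\xi,0)$ and $a=\sum a_i^+=\sum a_i^-$. The numbers $w_{ij}=2\int_{a>0}a_i^+a_j^-a^{-1}\,dm$ sum to $1$, and
\[
w(S,S)\le2\int\min\Bigl(\sum_{i\in S}a_i^+,\sum_{i\in S}a_i^-\Bigr)dm=\Delta(S).
\]
Draw $(i,j)$ from $w$ and take $X=\{i,j\}$.
\end{proof}

Theorem~\ref{polytope} suggests that the converse should hold too. Our main result shows that it fails even up to a constant factor.

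\begin{Th}\label{main}
There is an absolute constant $\eps_0>0$ such that, for every finite-dimensional $\eps_0$-reversible space $E\ne0$, the unit ball of $E^*$ has signaling dimension $2$.
\end{Th}

\begin{Cor}\label{balls}
There is an absolute constant $\eta>0$ with the following properties.

(a) $\signdim B_p^d=2$ for all $d$ and all $p\ge2-\eta$.

(b) For $|p-2|\le\eta$, the unit ball of the Schatten $p$-norm on real or complex square matrices of any size has signaling dimension $2$.

(c) For each $d$, there is a body $K=-K$ in $\R^d$ with $\signdim K=2$ such that $Z\subseteq K\subseteq tZ$, with $Z$ a zonoid, forces $t\ge d^{\eta/4}/\sqrt2$.
\end{Cor}

\begin{proof}
For (a) and (b), combine Theorem~\ref{main} with Propositions \ref{schatten} and \ref{zonoid}. For (c), take $K=B_p^d$ with $p=2-\eta$, and let $m$ represent $Z$. Averaging its support function over sign vectors and using Khinchin's inequality gives
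\[
d^{1/q}\ge\frac1{\sqrt2}\int\|\xi\|_2\,dm\ge\frac1{\sqrt{2d}}\int\|\xi\|_1\,dm\ge\frac{\sqrt d}{\sqrt2\,t}.
\]
Finally, $1/2-1/q=1/p-1/2\ge\eta/4$.
\end{proof}

\begin{Rem}
By (b) and Theorem~\ref{polytope}, the Schatten $q$-norms satisfy \eqref{hlawka} for $q$ near $2$. For these $q$, the best constant sought by Audenaert and Kittaneh \cite[Problem 7]{AK} is therefore exactly $1$. A proof that this constant is finite is presented in \cite{L}.

We do not compute $\eps_0$ or $\eta$. Whether (a) extends down to the limit $p=\log_23$ set by Remark~\ref{log3} is left open.
\end{Rem}

\subsection{Proof of the main upper bound}
Let $E$ be $\eps$-reversible, $0<\eps\le1/4$, and fix a system \eqref{meas}. We may assume that the $z_i$ do not all lie on one line through $0$, since otherwise the measurement factors through a segment.

Call a nonnegative matrix $w$ \emph{admissible} if its $i$-th row sum and $i$-th column sum add up to $2\mu_i$ for every $i$. Such a matrix has total $1$. Its \emph{slack}
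\[
\Sigma_w(S)=\Delta(S)-w(S,S)=\tfrac12\bigl(w(S,S^c)+w(S^c,S)\bigr)-\|z(S)\|
\]
is the same for $S$ and $S^c$. By Proposition~\ref{model}, we need an admissible $w$ with $\Sigma_w\ge0$.

Let $y_S$ be a unit vector with $z(S)=\|z(S)\|y_S$. For every unit vector $y$,
\begin{equation}\label{center}
\sum_{i\in S}\mu_iD(z_i,y)=\Delta(S)+\|z(S)\|D(y_S,y).
\end{equation}
Put $\omega_{ij}=\mu_i\mu_jD(z_i,z_j)$. In the Euclidean case, this is the matrix used by Frenkel \cite{F}. Applying \eqref{center} with $y=z_j$ and with $y=y_S$ gives
\begin{equation}\label{omega}
\mu(S)\Delta(S)\le\omega(S,S)\le\bigl(\mu(S)+(1+\eps)\|z(S)\|\bigr)\Delta(S).
\end{equation}
Writing $g(S)=1-2\|z(S)\|=\Delta(S)+\Delta(S^c)$, we get
\begin{equation}\label{light}
\omega(S,S)\le\bigl(1-\tfrac12g(S)+\eps\bigr)\Delta(S)\qquad\text{if }\mu(S)\le\tfrac12.
\end{equation}

\begin{Lem}\label{markov}
There is an admissible $w^0$ with $|w^0_{ij}-\omega_{ij}|\le\eps\omega_{ij}$. If $g(S)\ge12\eps$, then $\Sigma_{w^0}(S)\ge\frac14\Delta(S)\Delta(S^c)$.
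\end{Lem}

\begin{proof}
Consider the Markov chain that moves from $j$ to $i$ with probability $\mu_i(1+\ip{z_i}{z_j^*})$. A stationary law $\alpha$ satisfies $\alpha_i=\mu_i(1+\ip{z_i}u)$, where $u=\sum\alpha_jz_j^*$. The matrix $w^0_{ij}=\mu_i\alpha_jD(z_i,z_j)$ has column sums $\alpha_j$ and row sums $\mu_i(1-\ip{z_i}u)$, so it is admissible.

To see that $\|u\|\le\eps$, write $u=ty^*$ with $\|y\|=1$ and $0\le t\le1$. Put $a_j=\ip{z_j}{y^*}$. Reversibility, applied to $z_j$ and $\pm y$, gives $\ip y{z_j^*}\le a_j+\eps(1-|a_j|)$. Therefore
\[
t=\sum\mu_j(1+ta_j)\ip y{z_j^*}\le t\sum\mu_ja_j^2+\eps\sum\mu_j(1-a_j^2).
\]
As $\sum\mu_ja_j^2<1$, we get $t\le\eps$. The last assertion follows from \eqref{light}, applied to the lighter of $S$ and $S^c$.
\end{proof}

The difficulty thus lies in measurements concentrated near two antipodal directions. Let $A$ minimize $g$, and put
\[
B=A^c,\qquad\lambda=g(A)>0,\qquad y_0=y_A.
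\]
Set $x_i=z_i$ on $A$ and $x_i=-z_i$ on $B$. Since $\|z(A)\|$ is maximal, $\ip{x_i}{y_0^*}\ge0$ for all $i$. Define
\[
\rho_i=D(x_i,y_0)=1-|\ip{z_i}{y_0^*}|\in[0,1],\qquad\nu_i=\mu_i\rho_i.
\]
Then
\begin{equation}\label{pole}
\sum\mu_ix_i=(1-\lambda)y_0,\qquad\nu(I)=\lambda,\qquad\mu(A),\mu(B)\ge\tfrac12(1-\lambda).
\end{equation}

\begin{Lem}\label{near}
(a) Every $S$ satisfies $\mu(S\triangle A)\lesssim g(S)$ or $\mu(S^c\triangle A)\lesssim g(S)$.

(b) If $\lambda$ and $\mu(S\triangle A)$ are below a suitable absolute constant, then
\[
D(y_S,y_0)^{1-\theta}\lesssim\sum_{i\in S\triangle A}\mu_i\rho_i^{1-\theta}\le\mu(S\triangle A)^\theta\lambda^{1-\theta}.
\]
\end{Lem}

\begin{proof}
Put $R=S\triangle A$, $y=y_S$ and $s=D(y,y_0)$.

(a) Passing to $S^c$ if necessary, assume $\mu(R)\le1/2$. We have
\[
g(S)=\sum_{i\notin R}\mu_iD(x_i,y)+\sum_{i\in R}\mu_iD(-x_i,y).
\]
Summing $s\lesssim D(x_i,y)+\rho_i$ over $R^c$ with weights $\mu_i$ gives $s\lesssim g(S)$. Now sum $2=D(-x_i,x_i)\lesssim D(-x_i,y)+s+\rho_i$ over $R$ in the same way.

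(b) We have $z(S)=z(A)-\sum_{i\in R}\mu_ix_i$ and $\ip{z(A)}{y^*-y_0^*}\le0$. By Lemma~\ref{geom}(c),
\begin{align*}
\|z(S)\|s=\ip{z(S)}{y^*-y_0^*}&\le\sum_{i\in R}\mu_i\bigl(D(x_i,y)-\rho_i\bigr)\\
&\lesssim s^\theta\sum_{i\in R}\mu_i\rho_i^{1-\theta}+\mu(R)s.
\end{align*}
Since $\|z(S)\|\ge1/4$, the last term can be absorbed on the left. The second inequality is H\"older's.
\end{proof}

We distinguish two cases. In the first, a fixed share of $\nu$ comes from outcomes with $\rho_i$ of order $\lambda$, and a small correction of $w^0$ suffices. In the second, almost all of $\nu$ comes from rare outcomes, and we build a different matrix.

\begin{Pro}\label{caseone}
For every $L\ge1$, there is an $\eps(L)>0$ with the following property. If $\eps\le\eps(L)$ and $\nu\{i:\rho_i\le L\lambda\}\ge\lambda/L$, then some admissible $w$ has $\Sigma_w\ge0$.
\end{Pro}

\begin{proof}
By Lemma~\ref{markov}, we may assume $\lambda\le12\eps$. Exchanging $A$ and $B$ if necessary, assume that $A_0=\{i\in A:\rho_i\le L\lambda\}$ has $\nu(A_0)\ge\lambda/(2L)$. If $\mu(S\triangle A)\le\delta$ with $\delta$ small, then Lemmas \ref{geom}(a) and \ref{near}(b) give
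\[
\frac\lambda{2L}-\delta L\lambda\le\nu(S\cap A_0)\lesssim\Delta(S)+D(y_S,y_0)\lesssim\Delta(S)+\delta^{4/5}\lambda.
\]
For the rest of this proof, constants may depend on $L$, and $\eps$ is small in terms of them. Fixing $\delta=\delta(L)\le1/100$ small enough, we obtain
\begin{equation}\label{robust}
\Delta(S)\gtrsim\lambda\quad\text{and}\quad D(y_S,y_0)\lesssim\lambda\qquad\text{if }\mu(S\triangle A)\le\delta.
\end{equation}

\emph{The matrix.} The set $G=\{i\in A:\rho_i\le\lambda/\delta\}$ has $\mu(A\setminus G)\le\delta$. So $\omega(G,G)\gtrsim\lambda$ by \eqref{omega} and \eqref{robust}. For $k,l\in G$, put
\[
h_{kl}=\omega_{kl}/\omega(G,G)\lesssim\mu_k\mu_l.
\]
Let $H=\{i:D(z_i,y_0)>M\lambda\}$. Here the constant $M$ is chosen so large that, by Lemma~\ref{geom}(a), $D(z_i,z_k)\gtrsim\rho_i+\lambda$ for $i\in H$ and $k\in G$. Note that $B\subseteq H$. Put
\[
f_{ij}=\mu_i\mu_j\min\{D(z_i,z_j),\rho_i+\rho_j\}\qquad(i,j\in H),
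\]
and $f_{ij}=0$ otherwise. The $i$-th row and column sums of $f$ are at most $\mu_i(\rho_i+\lambda)$, and its total is at most $2\lambda$. With $\mathbf1_{ij}$ denoting a matrix unit, let
\[
w^1=\sum_{i,j\in H}\ \sum_{k,l\in G}f_{ij}h_{kl}(\mathbf1_{ik}+\mathbf1_{jl}-\mathbf1_{ij}-\mathbf1_{kl}).
\]
The preceding estimates give $|w^1|\lesssim\omega$ entrywise. Hence $w=w^0+\sqrt\eps\,w^1$ is admissible, and $w\le(1+O(\sqrt\eps))\omega$. By \eqref{light}, $\Sigma_w(S)\ge0$ unless $g(S)\lesssim\sqrt\eps$. By Lemma~\ref{near}(a), it remains to treat sets with $\mu(S\triangle A)\le\delta$.

For such a set, put $T=A\setminus S$, $Q=B\setminus S$, $U=T\cup Q=S^c$ and $W=\Delta(Q)+\nu(T)$. We shall find constants $c,C>0$ such that
\begin{align}
\Sigma_{w^0}(U)&\ge c\lambda\mu(T)-C\eps W,\label{first}\\
-w^1(U,U)&\ge cW-C\lambda\mu(T).\label{second}
\end{align}
Adding $\sqrt\eps$ times \eqref{second} to \eqref{first} then gives $\Sigma_w(U)\ge0$.

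\emph{Proof of \eqref{first}.} Let $y=y_S$. By \eqref{robust}, $D(z_i,-y)\gtrsim1$ on $A$, so $\Delta(U)\gtrsim\mu(T)$. If $g(S)\ge12\eps$, Lemma~\ref{markov} and \eqref{robust} therefore suffice. Otherwise, put
\[
t=\sum_{i\in T}\mu_iD(z_i,y)\lesssim\nu(T)+\lambda\mu(T).
\]
From \eqref{center} and admissibility, we get
\begin{align*}
\Delta(U)&\ge\Delta(Q)+2\mu(T)-t,\\
w^0(U,U)&\le w^0(Q,Q)+2\mu(T)-w^0(S,T)-w^0(T,S).
\end{align*}
Since $\mu(Q)\le(1+\lambda)/2$, inequality \eqref{omega} gives $w^0(Q,Q)\le(1+O(\eps))\Delta(Q)$. Since $2\|z(S)\|>1-12\eps$, identity \eqref{center} gives
\[
w^0(S,T)+w^0(T,S)\ge(2-O(\eps))\,\omega(S,T)\ge\mu(T)\Delta(S)+(1-O(\eps))t.
\]
Altogether $\Sigma_{w^0}(U)\ge\mu(T)\Delta(S)-O(\eps)(\Delta(Q)+t)$, and \eqref{first} follows.

\emph{Proof of \eqref{second}.} As $U\cap G\subseteq T$, we have $-w^1(U,U)\ge f(U,U)-C\lambda\mu(T)$. On $B\times B$ we have $D(z_i,z_j)\lesssim\rho_i+\rho_j$, so $f(Q,Q)\gtrsim\omega(Q,Q)\gtrsim\Delta(Q)$. The indices $j\in Q$ with $\rho_j\le10\lambda$ have $\mu$-measure at least $1/4$, and they satisfy $D(z_i,z_j)\gtrsim1$ for all $i\in A$. Hence
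\[
f(T,Q)\gtrsim\nu(T\cap H)\ge\nu(T)-M\lambda\mu(T).\qedhere
\]
\end{proof}

\begin{Pro}\label{casetwo}
There is an absolute constant $L$ with the following property. If $\eps\le1/L$ and $\nu\{i:\rho_i\le L\lambda\}<\lambda/L$, then some admissible $w$ has $\Sigma_w\ge0$.
\end{Pro}

\begin{proof}
Fix a sufficiently small absolute constant $\gamma>0$; implied constants do not depend on it. We write $o(1)$ for quantities that tend to $0$ as $L\to\infty$, uniformly in all other data. Some $\rho_i$ exceeds $L\lambda$, so $\lambda=o(1)$. The hypothesis also gives
\begin{equation}\label{tail}
\mu\{i:\rho_i>t\lambda\}\le\frac1{tL}+\frac1L\qquad(t>0).
\end{equation}
Put
\[
F=\{i:\rho_i>\gamma\lambda\},\quad F'=\{i:\rho_i>\sqrt L\lambda\},\quad A'=A\setminus F,\quad B'=B\setminus F.
\]
Then $\mu(F)=o(1)$ and $\nu(F')=(1-o(1))\lambda$. Let $\pi$ and $\pi'$ be the probability measures obtained by normalizing $\nu$ on $F$ and on $F'$. For $i,j\in F$, let
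\[
k_{ij}=\min\Bigl\{1,\frac{D(z_i,z_j)}{\rho_i+\rho_j}\Bigr\},\qquad\bar k_i=\sum_{l\in F}\pi_lk_{il}.
\]
Since $\rho_j\lesssim\rho_i+D(z_i,z_j)$, there is an absolute $c_0>0$ such that $k_{ij}\le c_0$ implies $\rho_i\asymp\rho_j$. With Lemma~\ref{geom}(a), this yields
\begin{equation}\label{ktri}
k_{ij}\asymp k_{ji}\lesssim k_{il}+k_{jl}.
\end{equation}

\emph{Step 1: the matrix.} We construct $w$ with row sums $\mu_iD(z_i,y_0)$ and column sums $\mu_iD(z_i,-y_0)$, which makes it admissible. Both numbers are at least $\nu_i$. First put
\[
w_{ij}=\begin{cases}
\nu_i\pi'_j&\text{on }A'\times F,\\
\pi'_i\nu_j&\text{on }F\times B',\\
\gamma\lambda\pi_i\pi_jk_{ij}&\text{on }F\times F.
\end{cases}
\]
This completes the rows in $A'$ and the columns in $B'$. It leaves at least $\nu_i/2$ in each row and each column $i\in F$.

Spread the remainder of row $i\in F$ over $\{j\in A':\rho_j\le\rho_i/\sqrt L\}$ in proportion to $\mu$. By \eqref{tail}, this set has $\mu$-measure $1/2+o(1)$, and for $i\in F'$ it is all of $A'$. Spread the remainder of column $i\in F$ over $\{j\in B':\rho_j\le\rho_i/\sqrt L\}$ in the same way.

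Each row $i\in B'$ and each column $i\in A'$ now lacks $(2+o(1))\mu_i$. The two total deficits agree, because the prescribed row sums and column sums each add up to $1$. Fill $B'\times A'$ with the rank one matrix having these marginals. All other entries are zero.

\emph{Step 2: reduction to sets near $A$.} We claim that
\begin{equation}\label{compare}
w_{ij}+w_{ji}\le(1+\gamma)(\omega_{ij}+\omega_{ji})\qquad\text{unless }i,j\in F.
\end{equation}
For $i\in F$ and $j\in A'$, the left side vanishes unless $\rho_j\le\rho_i/\sqrt L$. In that case $D(z_i,z_j)=(1+o(1))D(z_i,y_0)$ by Lemma~\ref{geom}(c). Hence $w_{ij}\le(2+o(1))\omega_{ij}$ and $w_{ji}\le(\gamma+o(1))\omega_{ij}$. For $j\in B'$, exchange rows with columns and $y_0$ with $-y_0$. On $B'\times A'$, we have $w_{ij}=(4+o(1))\mu_i\mu_j$ and $D(z_i,z_j)=2-o(1)$. This proves \eqref{compare}.

The block $F\times F$ contributes $O(\gamma)\Delta(S)$ to $w(S,S)$, because
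\[
k_{ij}\lesssim D(z_i,y_S)/\rho_i+D(z_j,y_S)/\rho_j
\]
and $\lambda\pi_i/\rho_i\lesssim\mu_i$. By \eqref{light}, then, $\Sigma_w(S)\ge0$ unless $g(S)\lesssim\gamma$. By Lemma~\ref{near}(a), we may assume $\mu(S\triangle A)\lesssim\gamma$.

Put $U=S^c$, $y=y_S$ and $s=D(y,y_0)$. H\"older's inequality, applied separately to $\rho_i\le L\lambda$ and $\rho_i>L\lambda$, gives
\[
\sum\mu_i\rho_i^{1-\theta}\le(\lambda/L)^{1-\theta}+L^{-\theta}\lambda^{1-\theta}.
\]
So $s=o(\lambda)$ by Lemma~\ref{near}(b). Let $\ell_i=\ip{z_i}{y^*-y_0^*}$, and let $\phi_i=\ell_i/\rho_i$ for $i\in F$. As $|\ell_i|=|D(x_i,y)-\rho_i|$, Lemma~\ref{geom}(c) shows that
\begin{equation}\label{small}
\ell_i=o(\lambda)\quad(i\notin F),\qquad|\phi_i|\lesssim(s/\rho_i)^\theta=o(1)\quad(i\in F).
\end{equation}

\emph{Step 3: the slack.} Write
\[
\ell(V)=\sum_{i\in V}\mu_i\ell_i,\qquad\beta(V)=\sum_{i\in V}\mu_iD(x_i,y).
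\]
Then $\nu(V)-\beta(V)$ equals $\ell(V)$ for $V\subseteq A$ and $-\ell(V)$ for $V\subseteq B$. For $V\subseteq F^c$, all three quantities are $o(\lambda)$, and
\begin{equation}\label{core}
\beta(V)+|\ell(V)|\le\tfrac13\lambda\mu(V).
\end{equation}
Put $\sigma=\pi(S)$, $\sigma'=\pi'(S)$ and $\delta=|\sigma-\sigma'|$. The row sums of $w$ and the identity $\ell(I)=0$ give
\[
\Sigma_w(S)=w(S,U)-\ell(S)=w(S,U)-(1-\sigma)\ell(S)+\sigma\ell(U).
\]
We split this expression into blocks. By construction,
\begin{align*}
w(S\cap A',U\cap F)&=(1-\sigma')\nu(S\cap A'),\\
w(S\cap F,U\cap B')&=\sigma'\nu(U\cap B'),\\
w(S\cap B',U\cap F)&\ge\tfrac13(1-\sigma')\lambda\mu(S\cap B'),\\
w(S\cap F,U\cap A')&\ge\tfrac13\sigma'\lambda\mu(U\cap A').
\end{align*}
By \eqref{core}, the sum of these four blocks is at least
\[
(1-\sigma')(\beta+\ell)(S\setminus F)+\sigma'(\beta-\ell)(U\setminus F).
\]
Replacing $\sigma'$ by $\sigma$ here costs $o(\lambda)\delta$. Let $\sum^*$ denote summation over $i\in S\cap F$ and $j\in U\cap F$, and put $\Gamma=\sum^*\pi_i\pi_jk_{ij}$. We have
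\[
(1-\sigma)\ell(S\cap F)-\sigma\ell(U\cap F)=\nu(F){\sum}^*\pi_i\pi_j(\phi_i-\phi_j).
\]
Consequently,
\begin{equation}\label{slack}
\Sigma_w(S)\ge\sigma(1-\sigma)\beta(F^c)+\gamma\lambda\Gamma-o(\lambda)\delta-\lambda{\sum}^*\pi_i\pi_j|\phi_i-\phi_j|.
\end{equation}

Next, observe that
\begin{equation}\label{poincare}
{\sum}^*\pi_i\pi_j(\bar k_i+\bar k_j)\lesssim\Gamma.
\end{equation}
Indeed, the terms of $\bar k_i$ with $l\in U$ contribute at most $\Gamma$. For those with $l\in S$, use $k_{il}\lesssim k_{ij}+k_{lj}$ from \eqref{ktri}. The argument for $\bar k_j$ is symmetric.

If $i\in F\setminus F'$, then $\bar k_i\gtrsim1$, since $\pi$ gives mass $1-o(1)$ to $\{l:\rho_l>L\lambda\}$. Also,
\[
\sigma-\sigma'=\frac1{\pi(F')}\sum_{i\in F\setminus F'}\ \sum_{j\in F'}\pi_i\pi_j\bigl(1_S(i)-1_S(j)\bigr).
\]
Thus $\delta\lesssim\Gamma$ by \eqref{poincare}. As $\sum^*\pi_i\pi_j=\sigma(1-\sigma)$, the right side of \eqref{slack} is nonnegative for large $L$ once we prove, for all $i,j\in F$, that
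\begin{equation}\label{key}
|\phi_i-\phi_j|\le o(1)\,\kappa,\qquad\text{where }\kappa=k_{ij}+\bar k_i+\beta(F^c)/\lambda.
\end{equation}

\emph{Step 4: proof of \eqref{key}.} The left side is $o(1)$ by \eqref{small}. So it suffices to bound it by $O(\kappa^{13/12})$ when $\kappa$ is below a small absolute constant. We assume $z_i=x_i$; otherwise replace every $z_l$ by $-z_l$ in this step. Put $\xi=s/\rho_i$ and $\tau=\lambda/\rho_i$.

All divergences among $z_i,z_j,y,y_0$ are $\lesssim\rho_i$. Lemma~\ref{geom}(b) gives $|\ell_i-\ell_j|\lesssim\rho_i(k_{ij}\xi)^\theta$ and
\[
|\rho_i-\rho_j|\le|\ip{z_i-z_j}{z_i^*-y_0^*}|+D(z_j,z_i)\lesssim\rho_ik_{ij}^\theta.
\]
Together with \eqref{small}, these imply
\begin{equation}\label{holder}
|\phi_i-\phi_j|\lesssim(\kappa\xi)^\theta.
\end{equation}
We now bound $\tau$, and then $\xi$, in terms of $\kappa$.

Let $a=\ip y{z_i^*}$ and $\zeta=z_i^*-ay^*$. For a unit vector $x$,
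\[
\ip x\zeta=\ip{x-y}{z_i^*-y^*}-(1-a)D(x,y),
\]
so Lemma~\ref{geom}(b) gives
\begin{equation}\label{zeta}
|\ip x\zeta|\lesssim\rho_i^{1-\theta}D(x,y)^\theta+D(x,y).
\end{equation}
On the other hand, $\ip{z_i}\zeta\ge1-|\ip{z_i}{y^*}|\ge\rho_i/2$ by \eqref{small}. Let $N=\{l\in F:k_{il}\le c_1\}$, where $c_1\le c_0$ is a small absolute constant. For $l\in N$,
\[
|\ip{z_l-z_i}\zeta|\le2D(z_l,z_i)+|\ip{z_l-z_i}{z_i^*-y^*}|\lesssim\rho_ik_{il}^\theta.
\]
We fix $c_1$ so that this forces $\ip{z_l}\zeta\ge\rho_i/4\gtrsim\rho_l$.

Markov's inequality gives $\pi(F\setminus N)\lesssim\kappa$. Hence $\nu(N)\gtrsim\lambda$ and, by \eqref{small}, $\beta(N^c)\lesssim\kappa\lambda$. Using $z(I)=0$, \eqref{zeta} and H\"older's inequality, we find
\[
\lambda\lesssim\ip{z(N)}\zeta=-\ip{z(N^c)}\zeta\lesssim\rho_i^{1-\theta}(\kappa\lambda)^\theta+\kappa\lambda.
\]
Since $\kappa$ is small, this means $\tau\lesssim\kappa^{\theta/(1-\theta)}=\kappa^{4/5}$.

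Finally, by \eqref{pole} and \eqref{small},
\begin{align*}
(1-\lambda)D(y_0,y)&=\sum_l\mu_l\bigl(D(x_l,y)-\rho_l\bigr)\\
&\le\beta(N^c)+\sum_{l\in N}\nu_l|\phi_l|\lesssim\lambda(\kappa+\xi^\theta).
\end{align*}
Thus $\xi\lesssim\tau(\kappa+\xi^\theta)$, whence $\xi\lesssim\tau\kappa+\tau^{9/5}\lesssim\kappa^{36/25}$. Now \eqref{holder} gives $|\phi_i-\phi_j|\lesssim\kappa^{244/225}\le\kappa^{13/12}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $L$ from Proposition~\ref{casetwo}, and let $\eps_0=\min\{1/4,1/L,\eps(L)\}$. Every system \eqref{meas} not contained in a line is covered by Proposition~\ref{caseone} or Proposition~\ref{casetwo}. Draw $(i,j)$ from the resulting matrix $w$, and apply Proposition~\ref{model} with $X=\{i,j\}$.
\end{proof}

\section*{AI declaration}
The results of this paper were obtained, and the text was written, by the AI model Claude.

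\end{document}
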